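\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[page]{appendix}
\usepackage{fullpage}

\newcommand{\Pa}{\textit{Pa}}
\newcommand{\An}{\textit{An}}
\newcommand{\Cr}{\textit{Cr}}
\newcommand{\Size}{\textit{Size}}
\newcommand{\MEC}{\textit{MEC}}
\newcommand{\Ent}{\textit{Ent}}
\newcommand{\Last}{\textnormal{\textsc{Last}}}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\textbf{Identifying Markov Equivalent DAGs\\ at One Bit per Experiment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, and the size of this class is commonly read as the amount of experimental work that remains. In this paper, we prove a sharp form of this interpretation. We consider tests that perturb a set of variables, measure a single variable, and report only whether its distribution has changed. A class of $N$ DAGs requires at least $\log_2 N$ such tests. We show that for every essential graph, every prior knowledge about edge directions, and every prior distribution $\mu$, the true DAG $D$ can be identified with at most $\log_2(1/\mu(D))+6\tau$ tests. Here $\tau$ is at most twice the number of single-variable interventions needed merely to verify $D$. Both the leading constant and the linear dependence on $\tau$ are optimal. For the uniform prior, a randomized polynomial-time algorithm attains the bound up to one extra test, although computing $N$ under prior knowledge is \#P-hard. We further show that $1.71\log_2N$ tests always suffice, even if only neighbors of the measured variable may be perturbed, and that noisy tests can be used at their Shannon capacity, up to an overhead governed by $\tau$.
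\end{abstract}

\section{Introduction}
\label{sec:intro}

The causal structure of a system of variables is usually modeled by a directed acyclic graph (DAG). Conditional independence relations identify this DAG only up to its Markov equivalence class (MEC), which is represented by an essential graph \cite{amp97}. The edges that are undirected in the essential graph have to be resolved by prior knowledge or by experiments.

Ghassami, Salehkaleybar, Kiyavash and Zhang \cite{gskz19}, building on \cite{hjy15}, gave algorithms for counting the DAGs of a MEC, including the case in which some edge directions are known in advance. They motivate this count as a measure of \emph{causal complexity}: it should tell the experimenter how much work remains before the DAG is known. The computation of the count is by now well studied. It takes polynomial time without prior knowledge and is \#P-complete with it \cite{wbl23}; see also \cite{sharma23}. The interpretation, however, is left informal in \cite{gskz19}, and it is the subject of this paper.

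The interpretation depends on what is counted as one experiment. Suppose first that an experiment intervenes on a vertex and reveals the directions of all its edges. A star and a path on $p$ vertices both represent $p$ DAGs, but the first needs one experiment and the second about $\log_2 p$. The reason is that such an experiment may return many bits. Suppose instead that an experiment reveals the direction of one edge. Now it returns one bit, but the star needs $p-1$ experiments, because every available question is very unbalanced. We consider a one-bit experiment for which the size does give the answer: perturb some variables, measure one other variable, and check whether its distribution has changed. We call this a \emph{test}. It requires only a univariate two-sample comparison. With a single perturbed variable, it is the path query of \cite{bh18}.

Existing work on adaptive experiment design mostly counts fully observed interventions. He and Geng \cite{hg08} choose targets according to the sizes of the resulting sub-classes, and Hauser and B\"uhlmann \cite{hb14} according to the number of oriented edges. Greenewald et al.\ \cite{greenewald19} treat trees with a prior and with noise. For general graphs, Porwal et al.\ \cite{pss22} give a lower bound in terms of the number of maximal cliques. Choo et al.\ \cite{csb22} characterize the number $\nu$ of single-vertex interventions that verify a given DAG, and find an unknown DAG with $O(\nu\log p)$ of them. The factor $\log p$ can be reduced when good advice is available \cite{cgb23}. These guarantees are not in terms of the size of the class.

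The closest results come from sorting. If the essential graph is complete, its DAGs are permutations and prior knowledge is a partial order. Fredman \cite{fredman76} showed that one of $N$ permutations of $p$ elements can be found with $\log_2N+2p$ comparisons, and Moran and Yehudayoff \cite{my16} extended this to arbitrary priors. For the linear extensions of a partial order, Kahn and Saks \cite{ks84} proved that $O(\log N)$ comparisons suffice, and Kahn and Kim \cite{kk95} achieved this in polynomial time; see also \cite{cfjjm13}. Fredman's argument carries over to MECs (Remark \ref{rmk:fredman}). However, its overhead $2p$ can be exponentially larger than $\log_2N$, as it is for trees, and it does not shrink when prior knowledge is added.

In this paper, we prove a source coding theorem for causal structure learning (Theorem \ref{thm:main}). For every essential graph, every prior knowledge and every prior $\mu$, the true DAG $D$ can be found with at most
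\[
\log_2\frac{1}{\mu(D)}+6\tau
\]
tests. The parameter $\tau$ counts the vertices of $D$ that have an outgoing edge which can be reversed on its own. It satisfies $\tau\le2\nu$ and $\tau\le 2\log_2N$, where $N$ is the number of DAGs consistent with the prior knowledge. The main step is structural and does not involve $\mu$: at most $3\tau$ questions of the form ``which ancestor of $v$ comes last in this ordering?'' determine the DAG, however large the graph is (Theorem \ref{thm:calls}). We develop the result in two directions.

{\bf (a) Efficient design:} In Section \ref{sec:poly}, we show that for the uniform prior the tests can be chosen in randomized polynomial time, under arbitrary prior knowledge about edge directions.

{\bf (b) Restricted and noisy tests:} In Section \ref{sec:restricted}, we bound the cost of limiting the number of perturbed variables. We also prove that some test which perturbs only neighbors of the measured variable splits the class at least as evenly as $1/3$ to $2/3$, and that $1.71\log_2N$ such tests always suffice. Finally, we show that if the answers are noisy, the leading term is divided by the capacity of the noise channel.

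\section{Definitions and Problem Description}
\label{sec:desc}

We follow the notation of \cite{gskz19}. Logarithms are in base $2$. Let $G^*$ be an essential graph on $p$ vertices, and let $G$ be the graph obtained from it by deleting the directed edges. The components of $G$ are the \emph{chain components}. We write $m$ for the number of maximal cliques of $G$, isolated vertices included. For a vertex or a vertex set $B$, we write $N(B)$ for the set of its neighbors in $G$ outside $B$.

\begin{lemma}[\cite{amp97}]
\label{lem:amp}
The graph $G^*$ has no partially directed cycles, and $G$ is chordal. The members of the MEC of $G^*$ are obtained exactly by orienting $G$ without creating a directed cycle or a v-structure in $G$.
\end{lemma}

We therefore identify a member $D$ of the MEC with an acyclic orientation of $G$ in which every parent set $\Pa_D(v)$ is a clique, and we call such an orientation \emph{moral}. The set consisting of $v$ and its ancestors in this orientation is denoted by $\An_D[v]$.

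Prior knowledge is given by a \emph{hypothesis graph} $H$, which is obtained from $G^*$ by directing some of its undirected edges. Let $\MEC_H$ be the set of members of the MEC that agree with $H$, and let $\Size_H(G^*)=|\MEC_H|$. We assume that the true DAG is in $\MEC_H$. The case $H=G^*$ means that there is no prior knowledge. An edge is \emph{open} in $\MEC_H$ if both of its directions occur in $\MEC_H$. The open edges, and a member of $\MEC_H$, can be found in polynomial time \cite{meek95}.

\begin{definition}[Test]
A test is a pair $(A,v)$, where $A$ is a set of vertices and $v\notin A$. Its answer is yes if $A$ contains an ancestor of $v$ in the true DAG, and no otherwise.
\end{definition}

An intervention on $A$ cannot change the distribution of $v$ unless $A$ contains an ancestor of $v$. The definition assumes the converse, that is, the absence of exact cancellations. Our strategies always choose $A$ inside the chain component of $v$. By Lemma \ref{lem:amp}, a directed path between two vertices of a chain component stays in that component. Hence the answer to such a test is yes if and only if $A\cap\An_D[v]\ne\emptyset$.

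A \emph{strategy} chooses tests adaptively and then outputs a DAG. Let $Q_H(G^*)$ be the smallest worst-case number of tests of a strategy that is correct on all of $\MEC_H$. Since a strategy is a binary decision tree,
\begin{equation}
\label{eq:lower}
Q_H(G^*)\ge\log\Size_H(G^*).
\end{equation}
For the same reason, if the true DAG is drawn from a prior $\mu$, the expected number of tests is at least the entropy $\Ent(\mu)$ \cite{ct06}. Our problem is to determine how closely these bounds can be approached.

An edge $u\to v$ of $D$ is \emph{covered} if $\Pa_D(v)=\Pa_D(u)\cup\{u\}$, and $u$ is its \emph{tail}. Reversing a single edge gives a Markov equivalent DAG if and only if the edge is covered \cite{chickering95}.

\begin{definition}[Pivot]
A vertex is a pivot of $D\in\MEC_H$ if it is the tail of a covered edge of $D$ that is undirected in $H$. The number of pivots is denoted by $\tau_H(D)$.
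\end{definition}

\begin{lemma}
\label{lem:tau}
For every $D\in\MEC_H$,\\
(i) $\tau_H(D)\le p-m$, with equality if $H=G^*$;\\
(ii) $\tau_H(D)\le2\log\Size_H(G^*)$;\\
(iii) if the directions of the edges incident with a vertex set $I$ single out $D$ in $\MEC_H$, then $\tau_H(D)\le2|I|$.
\end{lemma}

The quantity $p-m$ is the one that appears in the bounds of \cite{pss22}. It equals $1$ for a tree and $k$ for a $k$-tree, for any number of vertices. Part (iii) says that $\tau_H(D)$ is at most twice the verification number of \cite{csb22}. Proofs are given in the appendix.

\section{Identifying a DAG in a MEC}
\label{sec:main}

We first recall two properties of moral orientations. For distinct vertices $y,v$ of the same chain component, the \emph{critical set} $\Cr(y,v)$ consists of the vertices that follow $y$ on some induced path from $y$ to $v$ in $G$ \cite{fh20}. If $y$ and $v$ are adjacent, it is $\{v\}$. Otherwise it is $N(B)$, where $B$ is the component containing $v$ after $y$ and $N(y)$ are deleted from $G$.

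\begin{lemma}[cf.\ \cite{fh20,cs23}]
\label{lem:basic}
Let $D$ be a moral orientation.\\
(i) A vertex $y\ne v$ of the chain component of $v$ is an ancestor of $v$ if and only if it has a child in $\Cr(y,v)$.\\
(ii) Every vertex $y$ with a parent has a last parent $\ell(y)$, which satisfies $\Pa_D(y)\subseteq\Pa_D(\ell(y))\cup\{\ell(y)\}$. The set $\An_D[v]$ consists of $v,\ell(v),\ell(\ell(v)),\dots$.\\
(iii) If $x\to y$ is an edge and $w$ is an interior vertex of a directed path from $x$ to $y$, then $x\to w$ is an edge.
\end{lemma}

The next lemma says that prior knowledge never prevents us from placing a vertex before all of its undecided neighbors at once. It also follows from the local criterion of \cite{fh20}.

\begin{lemma}
\label{lem:early}
If $\MEC_H\ne\emptyset$, then for every vertex $v$ some member of $\MEC_H$ directs all open edges at $v$ away from $v$.
\end{lemma}

Our approach is built on the following question.

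\begin{definition}[Last ancestor]
Let $\sigma$ be an ordering of the chain component of $v$, and let $D$ be the true DAG. Then $\Last(v,\sigma)$ is the element of $\An_D[v]$ that comes last in $\sigma$.
\end{definition}

We will take $\sigma$ to be a topological ordering of a guess $D'$. If the guess places some true ancestor of $v$ after $v$, the answer points to a pivot, even when that pivot is far from $v$.

\begin{lemma}
\label{lem:last}
Let $D,D'$ be moral orientations, let $\sigma$ be a topological ordering of $D'$ on the chain component of $v$, and let $z$ be the last element of $\An_D[v]$ in $\sigma$. If $z\neq v$, then $z$ is the tail of a covered edge of $D$ that has the opposite direction in $D'$.
\end{lemma}

We also need a starting vertex for which the answer $z=v$ is not wasted. Take a topological ordering of any member of $\MEC_H$. We call the last vertex in it that is incident with an open edge a \emph{seed} of $\MEC_H$.

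\begin{lemma}
\label{lem:seed}
Let $v$ be a seed of $\MEC_H$. If $D\in\MEC_H$ directs all open edges at $v$ away from $v$, then one of these edges is covered in $D$.
\end{lemma}

\subsection{Algorithm}

Algorithm \ref{alg:climb} maintains a hypothesis graph $H'$ and a stack, in which each vertex is an ancestor of the vertex beneath it. It asks for the last ancestor of the top vertex. The answer is either a new pivot, which is pushed, or the top vertex itself. In the second case all edges at this vertex become known, and it is popped.

\begin{algorithm}[t]
\caption{Ancestor Climbing}
\label{alg:climb}
\begin{algorithmic}[1]
\State {\bf Input:} Essential graph $G^*$, hypothesis graph $H$.
\State {\bf Initiate:} $H'=H$, and an empty stack.
\While{the stack is not empty, or $\MEC_{H'}$ has an open edge}
\State If the stack is empty, push a seed of $\MEC_{H'}$. \label{line:seed}
\State Let $v$ be the top of the stack.
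\State Choose $D'\in\MEC_{H'}$ that directs all open edges at $v$ away from $v$.
\State Let $\sigma$ be a topological ordering of $D'$ on the chain component of $v$.
\State $z=\Last(v,\sigma)$.
\State For all $y$ after $z$ in $\sigma$ and all $x\in\Cr(y,v)$, orient $x\to y$ in $H'$. \label{line:update}
\State If $z=v$, pop $v$. Otherwise, push $z$. \label{line:push}
\EndWhile
\State {\bf Return:} the only member of $\MEC_{H'}$.
\end{algorithmic}
\end{algorithm}

All choices in the algorithm are made by a fixed deterministic rule. Apart from the calls to $\Last$, it runs in polynomial time.

\begin{theorem}
\label{thm:calls}
If the true DAG is $D\in\MEC_H$, Algorithm \ref{alg:climb} returns $D$ after at most $3\tau_H(D)$ calls to $\Last$.
\end{theorem}

\subsection{The Number of Tests}

It remains to answer the calls by tests. Let $v=x_0,x_1,\dots,x_n$ be the vertices of $\sigma$ from $v$ onward, and let $\Last(v,\sigma)=x_i$. Then
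\begin{equation}
\label{eq:threshold}
i>j\quad\text{if and only if the answer to the test }(\{x_{j+1},\dots,x_n\},v)\text{ is yes}.
\end{equation}
Hence a call is a search in an ordered list. As in \cite{fredman76,my16}, we use an alphabetic code for this search.

\begin{proposition}[\cite{gm59}]
\label{prop:gm}
Let $q_0,\dots,q_n$ be positive numbers with sum $1$. There is a search procedure, constructible in polynomial time, that finds an unknown index $i$ with at most $\log(1/q_i)+2$ questions of the form ``is $i>j$?''.
\end{proposition}

We let $q_i$ be the probability that the call returns $x_i$, given the results of the earlier calls. This yields our main result.

\begin{theorem}
\label{thm:main}
For every essential graph $G^*$, hypothesis graph $H$ and distribution $\mu$ on $\MEC_H$, there is a strategy that identifies every $D$ with $\mu(D)>0$ using at most
\[
\log\frac1{\mu(D)}+6\,\tau_H(D)
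\]
tests. In particular,
\[
\log\Size_H(G^*)\;\le\;Q_H(G^*)\;\le\;\log\Size_H(G^*)+6\max_{D\in\MEC_H}\tau_H(D).
\]
\end{theorem}

\begin{example}
Let $G^*$ be the complete graph on $v_1,\dots,v_4$ with the edge between $v_1$ and $v_4$ removed. This is the running example of \cite{gskz19}, and its MEC has $10$ members. Let $\mu$ be uniform, and let the true DAG have the topological ordering $v_1,v_3,v_2,v_4$. Its pivots are $v_1$ and $v_3$.

Start with the seed $v_4$ and $\sigma=(v_4,v_2,v_3,v_1)$. The four possible answers occur in $2$, $1$, $3$ and $4$ DAGs, respectively. The answer is $v_1$, which is pushed. The second call, with $\sigma=(v_1,v_2,v_3,v_4)$, returns $v_1$ itself and leaves only $v_2-v_3$ open. The third call pops $v_4$ and needs no test. The last call has the seed $v_3$ and $\sigma=(v_1,v_3,v_2,v_4)$, and it returns $v_3$. The numbers of remaining DAGs are $10,4,2,2,1$, so the terms $\log(1/q_i)$ add up to $\log10$.
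\end{example}

By \eqref{eq:lower}, the leading constant in Theorem \ref{thm:main} is optimal. The next example shows that an additive term linear in $\tau_H$ is necessary, even for the uniform prior.

\begin{example}
Let $G^*$ consist of $t$ disjoint paths on three vertices, and let $H=G^*$. There are $3^t$ DAGs, each with $t$ pivots. A test is informative only about the path that contains the measured vertex, and one test cannot separate the three orientations of a path. Hence $Q_H(G^*)\ge2t>\log\Size_H(G^*)+0.41\,t$.
\end{example}

\begin{remark}
\label{rmk:fredman}
A direct adaptation of \cite{fredman76,my16} gives the bound $\log(1/\mu(D))+2p$. Insert the vertices in a topological ordering of any member of the MEC. The earlier neighbors of a new vertex form a clique whose true order is already known, and the position of the new vertex in it is found by Proposition \ref{prop:gm}. This method pays for every vertex, whereas Theorem \ref{thm:main} pays only for the pivots. On a $k$-tree, for instance, the overhead drops from $2p$ to $6k$.
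\end{remark}

\section{Choosing the Tests in Polynomial Time}
\label{sec:poly}

For the uniform prior, the weights $q_i$ are ratios of numbers of DAGs. Computing such numbers exactly is \#P-hard \cite{wbl23}, but approximations are sufficient. There is a second difficulty. By Lemma \ref{lem:basic}(i), the statement that $z$ is an ancestor of $v$ is a disjunction of edge directions, so the information on the stack is not a hypothesis graph. The next lemma shows that each clique contains at most one vertex with such a disjunction.

\begin{definition}[Separated system]
A separated system consists of a set $F_y\subseteq N(y)$ for every vertex $y$, an independent set $Z$ of $G$, and a set $C_z\subseteq N(z)$ for every $z\in Z$. Its solutions are the moral orientations in which no vertex $y$ has a child in $F_y$, and every $z\in Z$ has a child in $C_z$.
\end{definition}

\begin{lemma}
\label{lem:state}
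Consider a call in Algorithm \ref{alg:climb} and one of the vertices $x_i$. Let $\mathcal E$ be the set of members of $\MEC_H$ that agree with the results of all earlier calls and for which this call returns $x_i$. In polynomial time, one can either conclude that $\mathcal E$ is empty or construct a separated system whose solution set is $\mathcal E$.
\end{lemma}

To count the solutions, we use a variant of the clique-picking recursion of \cite{wbl23}, which was applied to prior knowledge in \cite{wbl23,sharma23}. We treat its overlaps in the manner of Karp, Luby and Madras \cite{klm89}.

\begin{lemma}
\label{lem:count}
For $\varepsilon,\delta\in(0,1)$, the number of solutions of a separated system can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $p$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{lemma}

\begin{theorem}
\label{thm:poly}
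There is a randomized algorithm that, given $G^*$, $H$ and $\delta\in(0,1)$, runs in time polynomial in $p$ and $\log(1/\delta)$ and always identifies the true DAG $D\in\MEC_H$. With probability at least $1-\delta$, it uses at most
\[
\log\Size_H(G^*)+6\,\tau_H(D)+1
\]
tests.
\end{theorem}

By Lemma \ref{lem:tau}(ii) and \eqref{eq:lower}, this is within a constant factor of $Q_H(G^*)$ on every input. It is within a factor $1+o(1)$ whenever $\tau_H(D)=o(\log\Size_H(G^*))$ and the size tends to infinity.

\section{Identification with Restricted and Noisy Tests}
\label{sec:restricted}

The tests used so far may perturb many variables, these variables may be far from the measured one, and the answers are exact. In this section, we relax each of these assumptions in turn.

\subsection{Tests of Bounded Size}

\begin{corollary}
\label{cor:bounded}
Let $e$ be the number of open edges in $\MEC_H$. If every test must satisfy $|A|\le k$, then the first statement of Theorem \ref{thm:main} holds with the bound $\log(1/\mu(D))+6\tau_H(D)+2e/k$.
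\end{corollary}

A term of order $e/k$ cannot be avoided in general. In a star with $e$ leaves, one test distinguishes the DAG rooted at the center from at most $k$ of the other $e$ DAGs.

\subsection{Local Tests}

We call a test $(A,v)$ \emph{local} if $A\subseteq N(v)$. It asks whether $A$ contains a direct cause of $v$, so it does not rely on detecting an effect along a long path.

\begin{theorem}
\label{thm:local}
(i) If $\Size_H(G^*)\ge2$, some local test has the answer yes for at least $1/3$ and at most $2/3$ of the members of $\MEC_H$.\\
(ii) There is a strategy that uses only local tests and identifies every member of $\MEC_H$ with at most $\log_{3/2}\Size_H(G^*)$ of them. Hence, for all $G^*$ and $H$,
\[
\log\Size_H(G^*)\;\le\;Q_H(G^*)\;\le\;1.71\log\Size_H(G^*).
\]
\end{theorem}

Any class of size $3$ shows that the constant $1/3$ is optimal. Part (ii) is not an immediate consequence of part (i), because the answer yes does not lead to a hypothesis graph. On a complete graph, part (i) resembles the $1/3$--$2/3$ conjecture for partial orders (see \cite{ks84}). It does not imply that statement, which requires $|A|=1$.

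\subsection{Noisy Tests}

Suppose that each answer is flipped independently with a known probability $\eta\in(0,1/2)$, and that tests may be repeated. Let $C_\eta=1+\eta\log\eta+(1-\eta)\log(1-\eta)$ be the capacity of this channel. By Fano's inequality, and since feedback does not increase capacity \cite{ct06}, a strategy that uses at most $n$ tests and errs with probability at most $\delta$ on every member of $\MEC_H$ satisfies
\[
n\ge\frac{(1-\delta)\log\Size_H(G^*)-1}{C_\eta}.
\]
Theorem \ref{thm:calls} reduces our problem to a few noisy searches in ordered lists. For these we use the posterior median method of \cite{horstein63,bz74}.

\begin{theorem}
\label{thm:noise}
For all $\eta\in(0,1/2)$ and $\varepsilon>0$ there is a constant $c$ with the following property. For all $G^*$, $H$, $\mu$ and $\delta\in(0,1/2)$, there is a strategy that, for every $D$ with $\mu(D)>0$, with probability at least $1-\delta$ outputs $D$ after at most
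\[
\frac{1+\varepsilon}{C_\eta}\log\frac1{\mu(D)}+c\,\tau_H(D)\log\frac{\tau_H(D)+1}{\delta}
\]
noisy tests.
\end{theorem}

\section{Application to the Value of Prior Knowledge}
\label{sec:value}

Theorem \ref{thm:main} allows an experimenter to convert prior information into a number of saved experiments. We omit the subscript $H$ when there is no prior knowledge.

\begin{corollary}
\label{cor:value}
(i) The number of tests saved by a hypothesis graph $H$ satisfies
\[
\left|\,Q(G^*)-Q_H(G^*)-\log\frac{\Size(G^*)}{\Size_H(G^*)}\right|\le6(p-m).
\]
(ii) If the true DAG is drawn from $\mu$, the optimal expected number of tests lies between $\Ent(\mu)$ and $\Ent(\mu)+6\,\mathbb E_\mu[\tau_H(D)]$.\\
(iii) If the true DAG is drawn from $\mu$, but the strategy is designed for a positive prior $\mu'$, the upper bound in (ii) increases by the Kullback--Leibler divergence $\mathrm{KL}(\mu\,\|\,\mu')$.
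\end{corollary}

Part (i) gives an operational meaning to the count with prior knowledge studied in \cite{gskz19}. Since $\mu$ is arbitrary, the result also covers knowledge that is not about single edges, such as ancestral constraints or restrictions on the mechanisms. If such knowledge leaves any $N$ members of the MEC, then $\log N+6(p-m)$ tests suffice.

\section{Conclusion}

We showed that the logarithm of the size of a MEC is the number of one-bit experiments needed to identify the DAG, up to an additive term linear in the number of pivots, and always up to a factor $1.71$. The additive bound holds under any prior knowledge and extends to any prior distribution. For the uniform prior, it is attained in randomized polynomial time. Our results assume a correct essential graph and no latent confounders, and the noise model assumes an error rate that does not depend on the test. We do not know whether the algorithm of Theorem \ref{thm:poly} can be derandomized.

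\begin{appendices}

\section{Proof of Lemma \ref{lem:tau}}

(i) Call $\Pa_D(u)\cup\{u\}$ the family of $u$. The $p$ families are distinct cliques, and every maximal clique is the family of its last vertex. Hence exactly $p-m$ families are not maximal. It remains to show that these are the families of the tails of covered edges.

If $u\to w$ is covered, the family of $u$ is properly contained in that of $w$. Conversely, suppose that the family of $u$ is not maximal. Among the vertices adjacent to all of it, let $w$ be the first in a topological ordering. Then $w$ is a child of $u$, and by acyclicity the whole family of $u$ lies in $\Pa_D(w)$. Any further parent of $w$ would be adjacent to all of this family and would precede $w$. Hence $u\to w$ is covered.

(ii) For each pivot, choose one covered edge leaving it that is undirected in $H$. At most one covered edge enters a vertex $w$, because its tail must be the last parent of $w$. Thus the chosen edges form vertex-disjoint paths, and they contain a matching $M$ with $|M|\ge\tau_H(D)/2$. Reversing an edge of $M$ changes only the parent sets of its endpoints, so the other edges of $M$ stay covered. Therefore any subset of $M$ can be reversed, and $\Size_H(G^*)\ge2^{|M|}$.

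(iii) If $I$ contained no endpoint of some edge of $M$, reversing this edge would give a second member of $\MEC_H$ with the same directions at $I$. Hence $|I|\ge|M|$.

\section{Proof of Lemma \ref{lem:basic}}

(i) A shortest directed path from $y$ to $v$ is induced, since a chord would either shorten it or close a directed cycle. Its second vertex is a child of $y$ in $\Cr(y,v)$. Conversely, if the first edge of an induced path from $y$ to $v$ leaves $y$, then all later edges point toward $v$, since there are no v-structures.

(ii) The parents of $y$ form a clique, so they are totally ordered by $D$. The last one, $\ell(y)$, is a child of all the others. This gives the inclusion, and it also gives $\An_D[y]=\{y\}\cup\An_D[\ell(y)]$.

(iii) By (ii), $w=\ell^i(y)$ and $x=\ell^j(y)$ for some $0<i<j$. Applying the inclusion in (ii) repeatedly shows that $x$ is a parent of each of $\ell(y),\dots,\ell^{j-1}(y)$.

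\section{Proof of Lemma \ref{lem:early}}

Choose $D_1\in\MEC_H$ in which $v$ has the fewest parents. Suppose that $x\to v$ in $D_1$, while $v\to x$ in some $D_2\in\MEC_H$. Let $W=\An_{D_1}[v]$. Define $D_3$ by orienting the edges inside $W$ as in $D_2$, and all other edges as in $D_1$.

No edge of $D_3$ enters $W$, so $D_3$ is acyclic. The parents of a vertex in $W$ form a subset of its parents in $D_2$, and a vertex outside $W$ has the same parents as in $D_1$. Hence $D_3$ is moral. Every edge is directed as in $D_1$ or as in $D_2$, so $D_3\in\MEC_H$. Finally, $\Pa_{D_3}(v)\subseteq W\cap N(v)=\Pa_{D_1}(v)$ and $x\notin\Pa_{D_3}(v)$. This contradicts the choice of $D_1$.

\section{Proof of Lemma \ref{lem:last}}

Since $z\ne v$, Lemma \ref{lem:basic}(ii) gives a vertex $w\in\An_D[v]$ with $\ell(w)=z$, and $\Pa_D(w)\subseteq\Pa_D(z)\cup\{z\}$. The vertices of $\Pa_D(z)\cup\{w\}$ are neighbors of $z$ and belong to $\An_D[v]$. By the choice of $z$, they precede $z$ in $\sigma$, so they are parents of $z$ in $D'$. In particular, $w\to z$ in $D'$. Moreover, these vertices form a clique, because $D'$ is moral. Thus every $x\in\Pa_D(z)$ is adjacent to $w$, and $x\to z\to w$ forces $x\to w$ in $D$. Hence $z\to w$ is covered in $D$.

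\section{Proof of Lemma \ref{lem:seed}}

Among the vertices joined to $v$ by an open edge, let $w$ be the first in a topological ordering of $D$. We show that $v\to w$ is covered.

Let $x\in\Pa_D(v)$. This edge is not open, so $x\to v$ in every member of $\MEC_H$. Some member has $w\to v$, so $x$ and $w$ are adjacent. By acyclicity, $x\in\Pa_D(w)$.

Now let $x\in\Pa_D(w)\setminus\{v\}$. Then $x$ is adjacent to $v$. Suppose that $v\to x$ in $D$. By the choice of $w$, this edge is not open, so $v\to x$ in every member. Then $x$ follows $v$ in the ordering that defines the seed, so no edge at $x$ is open. Hence $v\to x\to w$, and therefore $v\to w$, in every member. This contradicts the fact that the edge between $v$ and $w$ is open. Thus $x\in\Pa_D(v)$.

\section{Proof of Theorem \ref{thm:calls}}

The vertices after $z$ in $\sigma$ are not ancestors of $v$. By Lemma \ref{lem:basic}(i), line \ref{line:update} therefore orients edges only as they are in $D$. Hence $D\in\MEC_{H'}$ at all times, and $D'$ exists by Lemma \ref{lem:early}. If the algorithm stops, no edge is open, and it returns $D$.

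\begin{claim}
\label{claim:once}
Once a vertex is popped, no edge at it is open. No vertex is pushed twice.
\end{claim}
\begin{proof}
Suppose that $z=v$. The neighbors of $v$ that precede it in $\sigma$ are its parents in $D'$, and these edges are not open by the choice of $D'$. Every other neighbor $y$ has $\Cr(y,v)=\{v\}$, so line \ref{line:update} orients $v\to y$. Since $\MEC_{H'}$ only shrinks, the first statement follows.

A seed is incident with an open edge, so it has not been popped. It is not on the stack either, as the stack is empty. A vertex $z$ pushed in line \ref{line:push} is incident with an edge on which $D$ and $D'$ differ, by Lemma \ref{lem:last}. This edge was open at the time of the call, so $z$ has not been popped. Also, $z$ is a proper ancestor of $v$, whereas the stack consists of $v$ and descendants of $v$. Hence $z$ is not on the stack.
\end{proof}

Every call leads to one push or one pop, so the algorithm stops. Let $a$ be the number of vertices pushed in line \ref{line:push}, and let $s$ be the number of seeds. There are $a+s$ pops, so the number of calls is $2a+s$.

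Let $b$ be the number of seeds whose first call returns the seed itself. The first call of any other seed leads to a push, so $s\le a+b$. The $a$ pushed vertices are pivots by Lemma \ref{lem:last}, and the $b$ seeds are pivots by Lemma \ref{lem:seed} applied to $H'$. Here we use that an edge open in $\MEC_{H'}$ is undirected in $H$. By Claim \ref{claim:once}, these $a+b$ vertices are distinct. Therefore
\[
2a+s\le3a+b\le3\tau_H(D).
\]

\section{Proof of Theorem \ref{thm:main}}

The arguments of each call in Algorithm \ref{alg:climb} are determined by the results of the earlier calls. Suppose that the algorithm makes $T$ calls on $D$. Let $\mathcal E_t$ be the set of members of $\MEC_H$ on which the first $t$ calls have the same results as on $D$. Then $\mathcal E_0=\MEC_H$, and $\mathcal E_T=\{D\}$ by Theorem \ref{thm:calls}.

Before call $t$, the strategy knows $\mathcal E_{t-1}$. Let $q_i$ be the probability under $\mu$, conditioned on $\mathcal E_{t-1}$, that the call returns $x_i$. The strategy discards the indices with $q_i=0$ and applies Proposition \ref{prop:gm} to the others. By \eqref{eq:threshold}, each question is one test. The true index has weight $\mu(\mathcal E_t)/\mu(\mathcal E_{t-1})>0$. Hence the total number of tests is at most
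\[
\sum_{t=1}^T\left(\log\frac{\mu(\mathcal E_{t-1})}{\mu(\mathcal E_t)}+2\right)=\log\frac1{\mu(D)}+2T\le\log\frac1{\mu(D)}+6\tau_H(D).
\]
The second statement follows from \eqref{eq:lower} and the uniform choice of $\mu$.

\section{Proof of Lemma \ref{lem:state}}

Consider a run on any $D\in\MEC_H$. We first show that after $t$ calls,
\begin{equation}
\label{eq:state}
\mathcal E_t=\{\tilde D\in\MEC_{H'}:\text{ each stack vertex is an ancestor in $\tilde D$ of the one beneath it}\}.
\end{equation}
A member of $\mathcal E_t$ leads to the same $H'$ and the same stack as $D$, so it belongs to the right-hand side. Conversely, let $\tilde D$ belong to the right-hand side, and consider one of the $t$ calls, with arguments $(v,\sigma)$ and result $z$. By line \ref{line:update} and Lemma \ref{lem:basic}(i), no vertex after $z$ is an ancestor of $v$ in $\tilde D$. It remains to check that $z\in\An_{\tilde D}[v]$ when $z\ne v$. If $z$ is still on the stack, it lies directly above $v$, and this holds by assumption. If $z$ has been popped, it has the same children in $\tilde D$ as in $D$ by Claim \ref{claim:once}, and Lemma \ref{lem:basic}(i) applies. This proves \eqref{eq:state}.

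Each direction $x\to y$ in $H'$ is expressed by putting $x$ into $F_y$. Let $z$ be a stack vertex with $v$ directly beneath it. If they are adjacent, the condition in \eqref{eq:state} is the direction $z\to v$, which is expressed in the same way. Otherwise, we put $z$ into $Z$ and set $C_z=\Cr(z,v)$.

The set $Z$ is independent. Indeed, suppose that $z\in Z$ is adjacent to a vertex $z'$ lower on the stack. Then $z\to z'$ in $D$. The vertex directly beneath $z$ either equals $z'$ or is an interior vertex of a directed path from $z$ to $z'$. By Lemma \ref{lem:basic}(iii) it is adjacent to $z$, which contradicts $z\in Z$.

To prove the lemma, we carry out lines \ref{line:update} and \ref{line:push} with $z=x_i$ and apply this construction. If $\mathcal E\ne\emptyset$, the argument above, applied to a run on a member of $\mathcal E$, shows that the result is a separated system with solution set $\mathcal E$. So we may report that $\mathcal E$ is empty if line \ref{line:update} conflicts with $H'$, if $x_i\neq v$ is already on the stack, or if $Z$ is not independent.

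In the remaining case, we check that every solution lies in $\mathcal E$, so that the system is also correct when $\mathcal E=\emptyset$. The new conditions say that the call returns $x_i$. All conditions in the description \eqref{eq:state} of the previous state are retained, except possibly one. If $x_i=v$, the condition that $v$ is an ancestor of the vertex beneath it is dropped. In this case all edges at $v$ are fixed as in $D'$, so we evaluate the dropped condition by Lemma \ref{lem:basic}(i), and report that $\mathcal E$ is empty if it fails.

\section{Proof of Lemma \ref{lem:count}}

We use the following known result.

\begin{proposition}[see \cite{bd99}]
\label{prop:le}
The linear extensions of a partial order admit a fully polynomial almost uniform sampler, and their number admits a fully polynomial randomized approximation scheme.
\end{proposition}

A \emph{block} is a component of $G$, or a component of $G-K$ for a maximal clique $K$. Since $G$ is chordal, it has at most $p$ maximal cliques, so there are $O(p^2)$ blocks. For a block $B$, the set $S=N(B)$ is a clique. Call an orientation of the edges that meet $B$ \emph{admissible} if it is acyclic, it directs all edges between $S$ and $B$ into $B$, and every $y\in B$ has a clique as its parent set and satisfies its conditions in the system. Let $n(B)$ be the number of admissible orientations. The number of solutions is the product of $n(B)$ over the components $B$ of $G$.

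\paragraph{The recursion.} Let $X$ be a clique with $S\subseteq X\subseteq S\cup B$. A component $B'$ of $B\setminus X$ is \emph{full} if $N(B')=X$. Fix a numbering of the vertices. If there are full components, we \emph{select} the one that contains the smallest vertex among them. This selection does not depend on any orientation.

Now fix an admissible orientation, and suppose that no edge points from $B\setminus X$ into $X$.

\begin{claim}
\label{claim:source}
Every component $B'$ of $B\setminus X$ contains exactly one vertex $y$ that has no parent in $B'$, and its parent set is $N(B')$.
\end{claim}
\begin{proof}
Such a vertex $y$ exists by acyclicity. An induced path that starts with an edge leaving $y$ and has its interior in $B'$ is directed away from $y$. Applied to shortest paths inside $B'$, this shows that every other vertex of $B'$ has a parent in $B'$. Suppose that some $x\in N(B')\subseteq X$ is not adjacent to $y$. A shortest path from $y$ to $x$ with interior in $B'$ then ends with an edge from $B'$ into $X$, which is impossible. So all vertices of $N(B')$ are adjacent to $y$, and they are its parents.
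\end{proof}

Start with $X=S$, for which $B$ itself is full. As long as there is a full component, add to $X$ the vertex $y$ given by Claim \ref{claim:source} for the selected component. The set $X$ remains a clique, and still no edge points from $B\setminus X$ into $X$. The process ends with a clique $K$, where $S\subsetneq K\subseteq S\cup B$, and an ordering $\pi$ of $K\setminus S$. The clique $K$ is maximal in $G$, because a vertex adjacent to all of $K$ would lie in a full component of $B\setminus K$. The components of $B\setminus K$ are blocks, and the orientation is admissible on each of them.

Conversely, let $K$ be a maximal clique with $S\subsetneq K\subseteq S\cup B$. An ordering $\pi$ of $K\setminus S$ assigns to each $y\in K\setminus S$ a set of children, namely $N(y)\setminus K$ together with the vertices after $y$ in $\pi$. Call $\pi$ \emph{valid} if these sets satisfy the conditions of the system. Call it \emph{canonical} if, whenever $X$ is the union of $S$ and a proper prefix of $\pi$, the next vertex lies in the selected component. Let $e(B,K)$ be the number of valid orderings, and let $\phi(B,K)$ be the number of those that are also canonical.

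A valid ordering, together with an admissible orientation for each component of $B\setminus K$, defines an admissible orientation for $B$. For fixed $K$, different choices give different orientations. The process above returns $(K,\pi)$ on such an orientation if and only if $\pi$ is canonical. Therefore
\begin{equation}
\label{eq:rec}
n(B)=\sum_K\phi(B,K)\prod_{B'}n(B'),\qquad\text{and}\qquad e(B,K)\prod_{B'}n(B')\le n(B)\ \text{ for every }K,
\end{equation}
where $B'$ ranges over the components of $B\setminus K$.

\paragraph{The estimate.} For $y\in K\setminus S$, the condition given by $F_y$ either fails for every ordering or requires certain vertices to precede $y$. Since $Z$ is independent, $K\setminus S$ contains at most one $z\in Z$. If $C_z\not\subseteq K$, its condition holds for every ordering. Otherwise, we split the orderings that satisfy it according to the smallest-numbered vertex of $C_z\setminus S$ that comes after $z$. Each case is again a set of precedence requirements. Thus the valid orderings form a disjoint union of at most $p$ sets, each consisting of the linear extensions of an explicit partial order.

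Let $\xi=\varepsilon/(2p^2)$. By Proposition \ref{prop:le}, we can estimate the size of each of these sets with small relative error, and its fraction of canonical orderings with small additive error. In polynomial time, this gives numbers $\hat\phi(B,K)\ge0$ such that, with probability at least $1-\delta$,
\[
|\hat\phi(B,K)-\phi(B,K)|\le\xi\,e(B,K)\qquad\text{for all }B,K.
\]
On this event, the two parts of \eqref{eq:rec} show that $\sum_K\hat\phi(B,K)\prod_{B'}n(B')$ is within a factor $1\pm\xi p$ of $n(B)$. Define $\hat n(B)=\sum_K\hat\phi(B,K)\prod_{B'}\hat n(B')$, in order of increasing block size. The components $B'$ have at most $|B|-1$ vertices in total, so by induction
\[
(1-\xi p)^{|B|}\,n(B)\le\hat n(B)\le(1+\xi p)^{|B|}\,n(B).
\]
Hence the product of $\hat n(B)$ over the components of $G$ is within a factor $1\pm\varepsilon$ of the number of solutions.

\section{Proof of Theorem \ref{thm:poly}}

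Run Algorithm \ref{alg:climb}, and let $\varepsilon=1/(18p)$. In call $t$, let $s_i$ be the number of members of $\mathcal E_{t-1}$ for which the result is $x_i$. By Lemmas \ref{lem:state} and \ref{lem:count}, we obtain estimates $\hat s_i\geq 0$, each within a factor $1\pm\varepsilon$ except with probability $\delta/(3p^2)$. Apply Proposition \ref{prop:gm} with
\[
q_i=(1-\varepsilon)\frac{\hat s_i}{\sum_j\hat s_j}+\frac{\varepsilon}{n+1},
\]
or with uniform weights if all estimates are zero. All weights are positive, so every call is answered correctly whatever the estimates are.

There are at most $3p$ calls, with at most $p$ estimates each. Hence the running time is polynomial, and all estimates are accurate with probability at least $1-\delta$. In that case, the true index in call $t$ has weight at least $(1-\varepsilon)^3|\mathcal E_t|/|\mathcal E_{t-1}|$. Since $(1-\varepsilon)^{9p}\ge1/2$, the sum in the proof of Theorem \ref{thm:main} increases by at most $1$.

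\section{Proof of Corollary \ref{cor:bounded}}

In a call with arguments $(v,\sigma)$, say that a vertex after $v$ is a \emph{candidate} if it is an ancestor of $v$ in some member of $\MEC_{H'}$. The result of the call is $v$ or a candidate. Starting from the end of $\sigma$, cut the candidates into groups of $k$, where the final group may be smaller. For one group after another, we determine the last ancestor of $v$ in the group, or that there is none. We stop when an ancestor is found. Each of these steps is a search in an ordered list, whose first entry is ``none'', and its tests perturb only vertices of the group. We apply Proposition \ref{prop:gm}, with $\mu$ conditioned on the results of all earlier searches. As in the proof of Theorem \ref{thm:main}, the number of tests is at most $\log(1/\mu(D))$ plus twice the number of searches.

Suppose that $d$ candidates come after the result $z$ of a call. Then the call uses at most $1+d/k$ searches. Each such candidate $y$ has a child $x\in\Cr(y,v)$ in some member of $\MEC_{H'}$, while $x\to y$ in $D$. So this edge is open before the call, and line \ref{line:update} orients it into $y$. Different candidates give different edges. Hence the values of $d$ sum to at most $e$ over all calls, and there are at most $3\tau_H(D)+e/k$ searches.

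\section{Proof of Theorem \ref{thm:local}}

Probabilities refer to a uniformly random member $D$ of $\MEC_H$, and we assume that $\Size_H(G^*)\ge2$. A local test $(A,w)$ has the answer yes if and only if $A\cap\Pa_D(w)\ne\emptyset$.

\paragraph{Part (i).} If some edge has a direction with probability in $[1/3,2/3]$, testing this edge is sufficient. So suppose that every edge has a direction with probability greater than $2/3$, and let $M$ be the orientation formed by these directions. Any three edges of $M$ occur together in some member of $\MEC_H$. Thus $M$ has no v-structure and no directed triangle. A shortest directed cycle in an orientation of a chordal graph is a triangle, so $M$ is acyclic. Therefore $M\in\MEC_H$.

Fix a topological ordering of $M$. Let $v$ be the first vertex that has an incoming open edge in $M$, and let $u$ be the last among the tails of the open edges entering $v$.

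\begin{claim}
The edge $u\to v$ is covered in $M$.
\end{claim}
\begin{proof}
Let $x\in\Pa_M(u)$. Since $u$ precedes $v$, we have $x\to u$ in every member. Some member has $v\to u$, so $x$ is adjacent to $v$, and $x\in\Pa_M(v)$ by acyclicity. Now let $x\in\Pa_M(v)\setminus\{u\}$. Then $x$ is adjacent to $u$. If $u\to x$ in $M$, then neither $u\to x$ nor $x\to v$ is open, by the choice of $v$ and $u$. This would force $u\to v$ in every member, a contradiction.
\end{proof}

Let $\mathcal F$ be the event that $\Pa_D(u)\subseteq\Pa_M(u)$ and $\Pa_D(v)\subseteq\Pa_M(v)$. The edges entering $u$ in $M$ are not open, so on $\mathcal F$ we have $\Pa_D(u)=\Pa_M(u)$. It follows that $u\to v$ in $D$, and by acyclicity $\Pa_D(v)=\Pa_M(u)\cup\{u\}$. So $u\to v$ is covered in $D$. Reversing it maps $\mathcal F$ injectively into the members of $\MEC_H$ with $v\to u$. Hence $P(\mathcal F)<1/3$. By the union bound, some $w\in\{u,v\}$ has a parent outside $\Pa_M(w)$ with probability greater than $1/3$.

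Choose $a_1,a_2,\dots$ greedily from $N(w)\setminus\Pa_M(w)$, each time maximizing
\[
q_i=P\big(a_i\in\Pa_D(w)\text{ and }a_1,\dots,a_{i-1}\notin\Pa_D(w)\big).
\]
Stop at the first $k$ with $q_1+\dots+q_k\ge1/3$. Each direction $a_i\to w$ has probability less than $1/3$, so the greedy choice gives $1/3>q_1\ge\dots\ge q_k>0$. Hence $q_1+\dots+q_k<2/3$, and the test $(\{a_1,\dots,a_k\},w)$ proves part (i).

\paragraph{Part (ii).} We give a group of tests with at least two outcomes, such that each outcome is described by a hypothesis graph, and an outcome of probability $q$ is reached after at most $\log_{3/2}(1/q)$ tests. The bound then follows by induction on $\Size_H(G^*)$.

If some edge has a direction with probability in $[1/3,2/3]$, we test this edge. Otherwise we perform the test $(\{a_1,\dots,a_k\},w)$. The answer no orients $k$ edges and has probability at most $2/3$, as required. After the answer yes, we search for the smallest $i$ with $a_i\to w$. This outcome orients $i$ edges and has probability $q_i$, so we may spend $d_i=\lfloor\log_{3/2}(1/q_i)\rfloor$ tests on it in total. Note that $2\le d_1\le\dots\le d_k$.

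We claim that $\sum_i2^{-d_i}\le1/2$. Recall that $q_1+\dots+q_{k-1}<1/3$. If $d_k=2$, then every $q_i$ exceeds $8/27$, so $k\le2$ and the claim holds. Suppose that $d_k\ge3$. From $q_i>(2/3)^{d_i+1}$ we obtain $2^{-d_i}<\frac32(\frac34)^{d_i}q_i\le\frac{27}{32}q_i$. Hence the sum is less than $\frac{9}{32}+\frac18<\frac12$.

The lengths $d_i-1$ are therefore non-decreasing and satisfy Kraft's inequality. So there is a prefix code with these lengths whose codewords are in lexicographic order. Its tree finds $i$ with at most $d_i-1$ questions of the form ``is $i\le j$?''. Each such question is the local test $(\{a_1,\dots,a_j\},w)$. Finally, $1/\log(3/2)<1.71$.

\section{Proof of Theorem \ref{thm:noise}}

In this proof, the constants in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$.

\begin{claim}
\label{claim:noisy}
Let positive weights $q_i$ with sum $1$ and a number $\beta\in(0,1/2)$ be given. There is a search with noisy questions ``is $i>j$?'' that, for every true index $i$, with probability at least $1-\beta$ returns $i$ after at most $(1+\varepsilon)\log(1/q_i)/C_\eta+O(\log(1/\beta))$ questions.
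\end{claim}
\begin{proof}
Let $\lambda=\log((1-\eta)/\eta)$, so that $C_\eta=\log(2-2\eta)-\eta\lambda$. Choose $\gamma\in(0,1)$ so small that $C_\eta-\gamma\lambda-\gamma>0$ and
\[
\frac{1+2\gamma}{C_\eta-\gamma\lambda-\gamma}\le\frac{1+\varepsilon}{C_\eta}.
\]
Let $r_s=\lceil\ln(8s^2/\beta)/(2(1/2-\eta)^2)\rceil$. By Hoeffding's inequality, the majority of $r_s$ repetitions of a question is wrong with probability at most $\beta/(8s^2)$.

The search maintains weights with sum $1$, starting from $q$. In round $s$, it takes a weighted median $j$ and splits the weight of $j$ between the two sides, so that each side has total weight $1/2$. It asks whether $i>j$. The weights on the side indicated by the answer are multiplied by $2(1-\eta)$, and those on the other side by $2\eta$. The two parts of the weight of $j$ are then merged, and the sum is again $1$.

If $j$ has now been the median in at least $r_s/\gamma$ rounds and has not been checked before, it is \emph{checked}. The questions ``$i>j-1$?'' and ``$i>j$?'' are each asked $r_s$ times, omitting a question whose answer is known. The search stops and returns $j$ if the majorities indicate $i=j$. A check of $j$ costs at most $2\gamma$ times the number of rounds in which $j$ was the median. So $s$ rounds cost at most $(1+2\gamma)s$ questions, including the checks.

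With probability at least $1-\beta/2$, no check errs. Let $f_s$ be the number of flipped answers in the first $s$ rounds, not counting the checks, and let $b=\ln(1/(\gamma^2\beta))/(4\gamma)$. By Hoeffding's inequality,
\[
P\big(f_s>(\eta+\gamma)s+b\text{ for some }s\big)\le\sum_{s\ge1}e^{-2\gamma^2s-4\gamma b}\le\beta/2.
\]
Assume that neither bad event occurs. Then only $i$ can be returned. Suppose that the search has not stopped after round $s$. Then $i$ has not been checked, so it was the median in fewer than $r_s/\gamma$ rounds. In a round with a correct answer in which $i$ is not the median, its weight is multiplied by $2(1-\eta)$. In every other round, it is multiplied by at least $2\eta$. Since the weight of $i$ is at most $1$,
\[
0\ \ge\ \log q_i+s\log(2-2\eta)-\lambda\Big(f_s+\frac{r_s}{\gamma}\Big)\ \ge\ \log q_i+s(C_\eta-\gamma\lambda)-\lambda\Big(b+\frac{r_s}\gamma\Big).
\]
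As $r_s=O(\log(s/\beta))$, we have $\lambda(b+r_s/\gamma)\le\gamma s+O(\log(1/\beta))$. Therefore
\[
s\,(C_\eta-\gamma\lambda-\gamma)\le\log(1/q_i)+O(\log(1/\beta)),
\]
and the claim follows from the choice of $\gamma$.
\end{proof}

In the proof of Theorem \ref{thm:main}, answer call $t$ by the search of Claim \ref{claim:noisy} with $\beta=\delta/(2t^2)$. These probabilities sum to less than $\delta$. If no search fails, there are at most $3\tau_H(D)$ calls, and the terms $\log(1/q_i)$ again sum to $\log(1/\mu(D))$. Each call contributes a further $O(\log((\tau_H(D)+1)/\delta))$ tests.

\section{Proof of Corollary \ref{cor:value}}

By Theorem \ref{thm:main} and Lemma \ref{lem:tau}(i), both $Q(G^*)-\log\Size(G^*)$ and $Q_H(G^*)-\log\Size_H(G^*)$ lie in $[0,6(p-m)]$. This gives (i). The lower bound in (ii) is the entropy bound of Section \ref{sec:desc}. The upper bounds in (ii) and (iii) follow by averaging the bound of Theorem \ref{thm:main} over $\mu$, since $\mathbb E_\mu[\log(1/\mu'(D))]=\Ent(\mu)+\mathrm{KL}(\mu\,\|\,\mu')$.

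\end{appendices}

\end{document}
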